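# The Exact Cost of Characterizing Low-Degree Noise Behind Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random Pauli experiments are needed to characterize degree-$d$ noise that follows known gates, when the gates are undone only in classical postprocessing. For a layer containing $t$ copies of a two-qubit gate $V$ and otherwise Clifford gates, estimating the process fidelity to small error $\epsilon$ takes $\Theta(t^\nu/\epsilon^2)$ experiments. For $d\ge2$ the exponent $\nu$ is always one of $0$, $\lfloor d/2\rfloor$, $\lfloor 2d/3\rfloor$ and $d$. These values are attained by controlled-$Z$, controlled-$S$, controlled-$T$ and $T\otimes T$, and the third is caused by coherent errors. Behind any constant-depth circuit on $n$ qubits, reconstruction to fixed $\ell_2$-error $\epsilon$ takes $O(n^k)$ experiments, where $k$ is the $\epsilon$-approximate degree of OR on $d$ bits. This is tight for a layer of $T$ gates. In diamond distance the cost is $\Theta(n^{3d}/\epsilon^2)$ for every such circuit.

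## I. Introduction

The errors of a quantum gate depend on what is executed alongside it, so it is natural to characterize a whole layer of gates at once. A practical method should allow coherent and correlated errors and use only simple single-qubit operations. It should also avoid inverting the layer on the hardware, since the inverse would be noisy too.

Crupi, Cirac and Baccari [1] gave such a method for low-degree noise, an ansatz studied in Ref. [2]. They prepare and measure each qubit in a random Pauli basis and cancel the ideal gates with an optimized product estimator. Their variance bound is linear in $n$ for Clifford layers, and exponential in the number of non-Clifford gates. For a layer of $T$ gates they observe the exponential growth numerically.

Related methods meet a similar obstacle or change the setting. The cost of direct fidelity estimation is governed by nonstabilizerness [3]. Many $T$ gates can be assessed at constant cost if one qubit can be routed through them in sequence [4], which a parallel layer does not allow. Gate verification uses outcomes that an ideal gate never produces [5], but it tests a gate and does not reconstruct its noise. Pauli error rates can be learned by population recovery [6], at a cost $\exp(O(n^{1/3}))$ when preparation and measurement are noisy [7–9].

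In this work we ask what a given gate costs under the best possible processing of the data, and which property of the gate decides that cost. The cost turns out to be polynomial for every layer. We find the exponent for every two-qubit gate and show that it depends only on which transition probabilities vanish. We also find the optimal worst-case exponents for constant-depth circuits, in both $\ell_2$-distance and diamond distance.

Section II fixes the model. Section III treats general shallow circuits, Sec. IV classifies two-qubit gates, and Sec. V evaluates the classification on standard gates. Section VI lists open points. The formal theorems and their proofs are in the appendices.

## II. Problem setting

The device implements $\mathcal E\circ\mathcal U$, where $\mathcal U(\rho)=U\rho U^\dagger$ is known. The unknown channel $\mathcal E$ has *degree $d$*:
$$\mathcal E(\rho)=\sum_{|\alpha|,|\beta|\le d}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta .$$
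Here $\alpha,\beta\in\{0,x,y,z\}^n$, and the weight $|\alpha|$ counts nonzero symbols. There are $D=\Theta(n^d)$ strings of weight at most $d$. The entry $\chi_{00}$ is the process fidelity. The $\ell_2$-distance between two maps is the Frobenius distance between their process matrices.

A *random Pauli experiment* prepares a uniformly random product $|s\rangle$ of Pauli eigenstates and measures each output qubit in a uniformly random Pauli basis. The outcome $o=(r,s)$ has probability
$$18^{-n}\langle r|\,\mathcal E(U|s\rangle\langle s|U^\dagger)\,|r\rangle .$$
A protocol has *precision $\epsilon$* if, for every degree-$d$ channel, its error is strictly below $\epsilon$ with probability at least $2/3$.

We say that $U$ has *spread $\ell$* if there is a graph on the qubits, with closed neighborhoods $\Gamma(j)$ of size at most $\ell$, such that conjugation by $U$ or $U^\dagger$ maps operators on qubit $j$ to operators on $\Gamma(j)$. A depth-$L$ circuit of two-qubit gates has spread $2^{L+1}$, for any connectivity. Throughout, $d\ge1$ and $\ell$ are fixed, and implied constants may depend on them.

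It is convenient to view $\chi$ as a state. Let *site* $j$ consist of qubit $j$ and a reference qubit, and put $|\alpha)=(I\otimes\sigma_\alpha)|\phi^+\rangle^{\otimes n}$. Then $\chi=\sum\chi_{\alpha\beta}|\alpha)(\beta|$ is a density matrix with at most $d$ excited sites above the vacuum $|0)$. The Choi state of the device is $W\chi W^\dagger$, where $W=U^{\mathsf T}\otimes I$. A random Pauli experiment is equivalent to measuring each site of this state with the POVM $\frac19|\bar s_j\rangle\langle\bar s_j|\otimes|r_j\rangle\langle r_j|$, where the bar denotes complex conjugation.

## III. Tomography protocol

For an operator $A$ on the sites, the classical shadow [10] gives the function
$$g[A](o)=\operatorname{Tr}\Big[WAW^\dagger\bigotimes_j\big(3|\bar s_j\rangle\langle \bar s_j|-I\big)\otimes\big(3|r_j\rangle\langle r_j|-I\big)\Big].\tag{1}$$
Its mean is $\operatorname{Tr}[\chi A]$ for every state $\chi$. We only need this mean to be correct when $\chi$ has at most $d$ excitations, which leaves much freedom in choosing $A$.

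For strings $\mu,\mu'$ with joint support $T$, define the *monomial*
$$E_{\mu\mu'}=\bigotimes_{j\in T}|\mu_j)(\mu'_j|\ \otimes\ I_{T^c}.$$
Monomials form a basis of operators, and the coefficient of the identity is the vacuum expectation value. For $A=\sum c_{\mu\mu'}E_{\mu\mu'}$, let $\|A\|_c^2=\sum|c_{\mu\mu'}|^2$. The *order* of $A$ is the largest $|T|$ that occurs. Appendix A proves that operators of bounded order satisfy
$$\mathbb E\,|g[A]|^2\le C\,\|A\|_c^2\tag{2}$$
for every degree-$d$ channel, with $C$ independent of $n$.

Let $N_j=I-|0)(0|_j$, so that $N=\sum_jN_j$ counts errors. For $0<\epsilon\le1/2$, let $k=k(d,\epsilon)$ be the least degree of a real polynomial $q$ such that
$$|q(m)-\delta_{m0}|<\epsilon\qquad(m=0,\dots,d).\tag{3}$$
Then $g[q(N)]$ estimates $\chi_{00}$ with bias below $\epsilon$. This is approximate inclusion–exclusion [11]. Since $\binom Ni=\sum_{|\omega|=i}E_{\omega\omega}$, we have $\|q(N)\|_c^2=O(n^k)$. Theorem 1 extends this estimator to the whole channel in $\ell_2$-distance, using
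$$M=O_\epsilon\big(n^{k(d,\epsilon)}\big)$$
experiments, and gives a matching lower bound for a layer of $T$ gates. By symmetrization, $k$ is the approximate degree of OR on $d$ bits. It equals $\Theta(\min\{d,\sqrt{d\log(1/\epsilon)}\})$ for $\epsilon\le1/3$ [12]. The depth of the circuit affects only the prefactor.

For the diamond distance, Ref. [1] gives a bound $n^{O(d)}$ times an exponential in the number of non-Clifford gates. Theorem 3 uses Eq. (2) to obtain
$$M=\Theta(n^{3d}/\epsilon^2)$$
for every circuit of bounded spread. In this metric, non-Clifford gates do not change the scaling.

Some bound on the spread is necessary. Let $U$ apply a CNOT from qubit 1 to every other qubit. Whenever some target is both prepared and measured in the $z$ basis, a $\sigma_z$ error on qubit 1 changes amplitudes only by a sign. Detecting this error therefore takes $\Omega((9/8)^n)$ random Pauli experiments.

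## IV. Classical postprocessing for layers of gates

Now let $U$ be a tensor product of two-qubit gates. For one gate $V$ and an outcome $o=(r,s)$ on its pair of qubits, define
$$v_\alpha=\langle r|\sigma_\alpha V|s\rangle,\qquad (F_o)_{\beta\alpha}=18^{-2}\,\bar v_\beta v_\alpha .$$
The $16\times16$ matrices $F_o$ form the POVM that the experiment applies to $\chi$ on that pair. Call $o$ *forbidden* if $\langle r|V|s\rangle=0$. Let $\mathcal Z$ be the complex span of the forbidden $F_o$, and let $\Pi=I-|0)(0|$ on the pair. Row $0$ and column $0$ vanish in $\Pi$ and in every element of $\mathcal Z$.

For $a,b\in\{1,2\}$, say that $V$ *resolves* $(a,b)$ if some $Z\in\mathcal Z$ satisfies
$$Z_{\beta\alpha}=\Pi_{\beta\alpha}\qquad\text{for all }|\alpha|\le a,\ |\beta|\le b .$$
This is a finite linear system. Taking adjoints shows that $(1,2)$ and $(2,1)$ are equivalent. The *blind weight* of the gate is
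$$w(V)=\min\Big\{\tfrac{a+b}2:\ V\text{ does not resolve }(a,b)\Big\}\in\{1,\tfrac32,2,\infty\}.$$

The criterion of Ref. [1] is that an unbiased fidelity estimator for one gate has second moment $1$ in the absence of noise. Such an estimator equals $1$ on all allowed outcomes, so this criterion is the case $w=\infty$.

For a general gate, choose $Z$ for the largest resolved pair among $(1,1)$, $(1,2)$ and $(2,2)$. Take $Z=0$ if none is resolved. Write $Z=\sum_o\zeta(o)F_o$ with $\zeta$ supported on forbidden outcomes, and put $R=\Pi-Z$.

Suppose that the layer has $t$ copies of $V$ and otherwise Clifford gates, and set $\nu=\lfloor d/w(V)\rfloor$. With $j$ ranging over pairs, our fidelity estimator is
$$G=\sum_{|S|\le\nu}(-1)^{|S|}\prod_{j\in S}g[R_j]\prod_{j\notin S}(1-\zeta_j).\tag{4}$$
Theorem 2 shows that it is unbiased and optimal. For $d\ge2$ and small $\epsilon$, the sample complexity is
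$$M=\Theta\big(t^{\lfloor d/w(V)\rfloor}/\epsilon^2\big).\tag{5}$$
There is no further dependence on $n$. In particular, the linear factor for Clifford layers can be removed, as the numerics of Ref. [1] suggested.

## V. Analysis of specific gates

All four blind weights occur. Write $V_\theta=\operatorname{diag}(1,1,1,e^{i\theta})$.

| Gate | $w$ | Exponent |
|---|---|---|
| Any Clifford gate | $\infty$ | $0$ |
| Controlled-$S$, that is $V_{\pi/2}$ | $2$ | $\lfloor d/2\rfloor$ |
| $V_\theta$ with $\theta\notin\frac\pi2\mathbb Z$, such as controlled-$T$ | $3/2$ | $\lfloor 2d/3\rfloor$ |
| $T\otimes T$, and Haar-almost every gate | $1$ | $d$ |

*Clifford gates.* For a two-qubit Pauli $P\neq I$, the operator $W(P^{\mathsf T}\otimes P)W^\dagger$ is a signed Pauli stabilizing $W|0)$. Its $-1$ eigenprojector is a sum of product Pauli eigenprojectors, all of them forbidden. Hence $\mathcal Z$ contains the projector onto the $|\alpha)$ for which $\sigma_\alpha$ anticommutes with $P$. Summing over $P$ gives $8\Pi$, so $w=\infty$.

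*What controlled-phase gates resolve.* The six outcomes with $r_1\perp s_1$ and $r_2=s_2=|0\rangle$ are forbidden. Their matrices sum to a positive multiple of
$$\big(I-|0)(0|\big)\otimes u_+u_+^\dagger,\qquad u_\pm=|0)\pm|z).$$
Adding this operator to its mirror image resolves $(1,1)$.

For $\theta=\pi/2$, the outcomes with $r_1\perp Ss_1$ and $r_2=s_2=|1\rangle$ give the same operator with $u_-$. Average the two operators and add the mirror image. The result is diagonal and equals $1$ on strings of weight one, so it resolves $(1,2)$.

*What they do not resolve.* Put $c_j=\langle r_j|1\rangle\langle1|s_j\rangle$. If $c_1c_2\ne0$, the outcome is forbidden exactly when
$$e^{i\theta}=1-y_1y_2,\qquad y_j=\langle r_j|s_j\rangle/c_j .$$
Here $y_j=1$ if $r_j$ or $s_j$ is a $z$ eigenstate, and $y_j\in\{0,2,1\pm i\}$ otherwise. The equation therefore forces $e^{i\theta}\in\{\pm1,\pm i\}$, and the values $\pm i$ require some $y_j=1$.

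For $\theta\notin\frac\pi2\mathbb Z$, every forbidden outcome thus has $c_1c_2=0$. Expanding $|11\rangle\langle11|$ in Paulis gives $v_{zz}=v_{z0}+v_{0z}$. Every $Z\in\mathcal Z$ then obeys
$$Z_{zz,z0}=Z_{z0,z0}+Z_{0z,z0}.$$
Since $\Pi$ violates this, $(1,2)$ is unresolved and $w=3/2$.

For $\theta=\pi/2$, every forbidden outcome involves a $z$ eigenstate, say on the first qubit. Then $v_{z0}=0$ and $v_{zz}=\pm v_{0z}$. Every $Z\in\mathcal Z$ therefore obeys
$$Z_{zz,zz}=Z_{z0,z0}+Z_{0z,0z}.$$
Since $\Pi$ violates this, $w=2$.

*$T$ gates and generic gates.* A forbidden outcome of $T\otimes T$ has opposite $z$ eigenstates on one of the qubits. This gives $v_{z0}=0$, so $Z_{z0,z0}=0$ and $w=1$. (That $T$ and $\sigma_zT$ have the same forbidden outcomes is also used in Ref. [4].) Almost every gate has no forbidden outcome, and then again $w=1$.

The exponent $\lfloor2d/3\rfloor$ is an effect of coherence. When $w=3/2$, the diagonal of $R$ is supported on strings of weight two. For Pauli noise, the proof of Theorem 2 then allows Eq. (4) to be truncated at $\lfloor d/2\rfloor$. For example, behind $t$ controlled-$T$ gates, the fidelity of degree-3 Pauli noise costs $O(t)$ experiments, while that of general degree-3 noise costs $\Theta(t^2)$.

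## VI. Conclusion

Random Pauli data suffice to characterize low-degree noise behind any shallow circuit at polynomial cost, and all our estimators can be computed in polynomial time. For a layer built from one two-qubit gate and Clifford gates, the exponent follows from the outcomes that the gate forbids.

We have not optimized the constants, which grow quickly with $d$ and $\ell$. Those in Eq. (5) also depend on $V$, so the crossover between classes as $\theta$ varies remains to be described. We also leave open whether a non-Clifford two-qubit gate can have $w=\infty$, and which exponents occur for larger gates.

## Appendix A: Variance of the shadow function

The first lemma is a spin version of the number-operator estimates for Wick monomials [13]. It holds in any finite local dimension with a distinguished basis vector $0$. We write $\mu+\omega$ for the union of two strings with disjoint supports.

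**Lemma 1.** *If $A$ has order at most $K$ and the unit vector $\phi$ is supported on strings of weight at most $d$, then $\|A\phi\|^2\le2^{2d+K}\|A\|_c^2$.*

*Proof.* The monomial $E_{\mu\mu'}$ maps $|\mu'+\omega)$ to $|\mu+\omega)$ when $\omega$ avoids its support, and annihilates all other basis vectors. Hence
$$(A\phi)_b=\sum_{\mu+\omega=b}\ \sum_{\mu'}c_{\mu\mu'}\,\phi_{\mu'+\omega}.$$
Only strings with $|b|\le d+K$ contribute, and each has $2^{|b|}$ splittings. Applying Cauchy–Schwarz to both sums gives
$$\|A\phi\|^2\le2^{d+K}\sum_{\mu,\mu'}|c_{\mu\mu'}|^2\ \sum_{\omega,\mu'}|\phi_{\mu'+\omega}|^2 .$$
The last sum counts each component of $\phi$ at most $2^d$ times. ∎

**Lemma 2.** *Equation (2) holds for all $A$ of order at most $K$, with $C=C(d,\ell,K)$.*

*Proof.* By linearity in $\chi$, we may take $\chi$ to be a pure state $\phi$ of weight at most $d$. Attach to each site an ancilla in a fixed pure state, so that the POVM becomes a product of projective measurements, with joint projectors $P_o$. Take $|0)$ tensored with the ancilla state as the new local vacuum. Then $\phi$ still has weight at most $d$.

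For a function $f$ of the outcome, set $\hat f=W^\dagger\sum_of(o)P_oW$. The map $f\mapsto\hat f$ is linear and multiplicative, and $\mathbb E|f|^2=\|\hat f\phi\|^2$. By Lemma 1, it suffices to show that $\widehat{g[A]}$ has bounded order and coefficient norm $O(\|A\|_c)$.

Let $E$ be a monomial with support $T$, where $|T|\le K$. Join two points of $T$ if their graph distance is at most $4$. Let $T_1,T_2,\dots$ be the resulting components, and write $E=\prod_iE_i$ accordingly.

The site factors in Eq. (1) have trace one. Hence $g[E_i]$ is a bounded function of the outcomes in $\Gamma(T_i)$, and $g[E]=\prod_ig[E_i]$. The operators $\widehat{g[E_i]}$ are bounded and act on the disjoint sets $\Gamma^2(T_i)$. Their vacuum expectations are $(0|E_i|0)=0$, so their expansions contain no identity term.

It follows that $\widehat{g[E]}$ is a sum of $O(1)$ monomials with $O(1)$ coefficients. The support $T'$ of each lies in $\Gamma^2(T)$ and meets every $\Gamma^2(T_i)$. Therefore $|T'|\le K\ell^2$ and $T\subseteq\Gamma^{4K}(T')$, so a given monomial arises from only $O(1)$ choices of $E$.

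In the monomial bases, the map $A\mapsto\widehat{g[A]}$ thus has bounded absolute row and column sums. Its $\ell_2$ operator norm is then bounded. ∎

The lemma remains valid if each output qubit suffers known depolarizing noise $\rho\mapsto(1-\eta)\rho+\eta I/2$, with $\eta<1$ fixed. One absorbs this noise into the POVM and replaces $3|r_j\rangle\langle r_j|-I$ in Eq. (1) by the trace-one operator $\frac I2+\frac3{1-\eta}\big(|r_j\rangle\langle r_j|-\frac I2\big)$.

## Appendix B: Proofs of sample complexity

We use the Bohnenblust–Hille inequality for channels [2, Eq. (2)]. In our convention for the degree, it states that every degree-$d$ channel satisfies
$$\sum_{\alpha,\beta}|\chi_{\alpha\beta}|^{4d/(2d+1)}\le C_d .$$
As in Refs. [1,2], it allows us to discard small entries.

**Lemma 3.** *For each fixed $\gamma>0$, $O(\log n)$ random Pauli experiments identify, with probability at least $9/10$, a set $H$ of $O(1)$ qubits such that the entries $\chi_{\alpha\beta}$ with $\alpha$ or $\beta$ not supported in $H$ have total $\ell_2$-norm at most $\gamma$.*

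*Proof.* The functions $g[N_j]$ are bounded. For fixed $\tau>0$, Hoeffding's inequality gives all values $\operatorname{Tr}[\chi N_j]$ to within $\tau/4$ from $O(\log n)$ experiments. Put $j$ in $H$ if its estimate is at least $3\tau/4$. Since $\operatorname{Tr}[\chi N]\le d$, we have $|H|\le2d/\tau$.

If $\alpha$ is not supported in $H$, then $\chi_{\alpha\alpha}\le\tau$. By positivity, every discarded entry has modulus at most $\sqrt\tau$. Their squared moduli therefore sum to at most $C_d\tau^{1/(2d+1)}$, which is at most $\gamma^2$ for small $\tau$. ∎

For lower bounds we use a standard testing fact. Suppose that, for every allowed setting, two channels give outcome distributions with
$$\sum_o\frac{(p_+(o)-p_-(o))^2}{p_+(o)}\le\kappa.\tag{6}$$
By the chain rule, $M$ adaptively chosen experiments give relative entropy at most $M\kappa$. By Pinsker's inequality, distinguishing the channels requires $M=\Omega(1/\kappa)$. If their fidelities differ by at least $2\epsilon$, this bound applies to fidelity estimation and to $\ell_2$ reconstruction with precision $\epsilon$.

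**Lemma 4.** *Let $p=p_1\otimes\dots\otimes p_m$ be a product distribution. For $i\le k$ and $j\le m$, let $h_{ij}$ be a complex function of coordinate $j$ with mean zero and $|h_{ij}|\le B$. Let $\bar h$ be the average of $\prod_ih_{i,\iota(i)}$ over injections $\iota:[k]\to[m]$. Then $\mathbb E_p|\bar h|^2\le B^{2k}/\binom mk$.*

*Proof.* Products belonging to injections with different ranges are orthogonal in $L^2(p)$. Two independent uniform injections have the same range with probability $1/\binom mk$. ∎

### 1. Circuits of bounded spread

**Theorem 1.** *Fix $0<\epsilon\le1/2$ and let $k=k(d,\epsilon)$. Implied constants may depend on $\epsilon$.*

*(a) For every $U$ of spread $\ell$, $O(n^k)$ random Pauli experiments learn $\mathcal E$ in $\ell_2$-distance with precision $\epsilon$.*

*(b) For $U=T^{\otimes n}$, estimating $\chi_{00}$ alone needs $\Omega(n^k)$ experiments, even if the Pauli input and bases of each experiment are chosen using earlier results.*

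*(c) With fixed depolarizing noise $0<\eta<1$ on every output qubit, (a) still holds. The lower bound $\Omega(n^k)$ then holds for every $U$ and every quantum protocol.*

*Proof.* (a) Take $q$ as in Eq. (3), and let $\epsilon'<\epsilon$ be its largest error. Obtain $H$ from Lemma 3 with $\gamma=(\epsilon-\epsilon')/3$. For $\alpha,\beta$ supported in $H$, estimate $\chi_{\alpha\beta}$ by averaging
$$g\Big[\,|\beta)(\alpha|_H\otimes q\Big(\sum_{j\notin H}N_j\Big)\Big]$$
over fresh experiments. Set all other entries to zero. By Lemma 2, each of these $O(1)$ functions has variance $O(n^k)$. Hence $O(n^k)$ experiments make the statistical $\ell_2$-error at most $\gamma$ with probability $9/10$.

Let $\chi^{(m)}$ be obtained by projecting $\chi$ onto exactly $m$ excitations outside $H$ and tracing out those sites. These matrices are positive, their traces sum to one, and $\chi^{(0)}$ is the desired block. The bias is $\sum_m(q(m)-\delta_{m0})\chi^{(m)}$, whose trace norm is at most $\epsilon'$. The total error is at most $\epsilon'+2\gamma<\epsilon$. Since $k\ge1$, the cost of Lemma 3 is negligible.

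(b) We use symmetric priors, as in population recovery [8,9]. No polynomial of degree below $k$ satisfies Eq. (3). By linear programming duality there is $\psi:\{0,\dots,d\}\to\mathbb R$, orthogonal to all such polynomials, with $\|\psi\|_1=1$ and $\psi(0)\ge\epsilon$. Then $\pi_\pm=2\max(\pm\psi,0)$ are probability distributions.

Let $\mathcal E_\pm$ draw $m$ from $\pi_\pm$ and apply $\sigma_z$ to a uniformly random set of $m$ qubits. The two fidelities differ by at least $2\epsilon$.

Fix a Pauli setting, and let $p$ be its noiseless outcome distribution, which is a product. If qubit $j$ is prepared or measured in the $z$ basis, a $\sigma_z$ error does not affect it. Otherwise its two outcomes have ideal probabilities $(1\pm2^{-1/2})/2$. In both cases the error multiplies $p_j$ by $1+h_j$, where $h_j$ is bounded and has mean zero.

Let $\bar h_i$ be the average of $\prod_{j\in S}h_j$ over sets of size $i$. Then
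$$p_+-p_-=2p\sum_{i=0}^d\Big(\sum_m\psi(m)\binom mi\Big)\bar h_i .$$
The terms with $i<k$ vanish, and $p_+\ge2\epsilon p$. Lemma 4 gives Eq. (6) with $\kappa=O(n^{-k})$.

(c) The upper bound follows from the remark after Lemma 2. For the lower bound, use the same channels $\mathcal E_\pm$. Each use of the device can be simulated from one classical sample of its total Pauli error. Without $\mathcal E_\pm$, this sample has a product distribution with full support. A $\sigma_z$ error on qubit $j$ multiplies the $j$th factor by a bounded density $1+h_j$. The computation in (b) now applies to these samples. ∎

### 2. One layer of two-qubit gates

**Theorem 2.** *Fix $d\ge2$ and a two-qubit gate $V$, and let $\nu=\lfloor d/w(V)\rfloor$. Let $U$ be a layer with $t\ge d$ copies of $V$ and Clifford gates on the remaining pairs. Implied constants may depend on $V$.*

*(a) Each entry of $\chi$ has an unbiased estimator of variance $O(t^\nu)$. For fixed $\epsilon$, $O(t^\nu+\log n)$ random Pauli experiments learn $\mathcal E$ in $\ell_2$-distance.*

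*(b) There is $\epsilon_0(V,d)>0$ such that, for $\epsilon\le\epsilon_0$, estimating $\chi_{00}$ with precision $\epsilon$ needs $\Omega(t^\nu/\epsilon^2)$ random Pauli experiments.*

*Proof.* (a) Consider first $\chi_{00}$. Expand $|0)(0|=\bigotimes_j\big((I-Z_j)-R_j\big)$ according to the set $S$ of pairs that carry a factor $R_j$. The terms with $|S|\le\nu$ give the mean of Eq. (4).

We have $R_j=0$ on Clifford pairs, by Sec. V, and on all pairs if $w=\infty$. In the remaining cases, a nonzero entry $R_{\beta\alpha}$ satisfies:

- $|\alpha|\ge1$ if $w=1$;
- $|\alpha|+|\beta|\ge3$ if $w=3/2$;
- $|\alpha|=2$ if $w=2$.

Both indices of $\chi$ have weight at most $d$. A term with nonzero expectation must therefore have $w|S|\le d$, so $G$ is unbiased.

At most $d$ pairs show a forbidden outcome in any experiment. Indeed, an outcome has probability $\sum\chi_{\alpha\beta}\prod_j(F_{o_j})_{\beta_j\alpha_j}$, and a nonzero term needs $\alpha_j\ne0$ on each forbidden pair.

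Put $h_j=g[R_j]$. Then $G$ is the sum of the coefficients of $u^0,\dots,u^\nu$ in the formal series
$$\prod_j(1-\zeta_j-uh_j)=\prod_j(1-uh_j)\prod_{j\text{ forbidden}}\Big(1-\frac{\zeta_j}{1-uh_j}\Big).$$
The last product has at most $d$ factors, so its first $\nu+1$ coefficients are bounded. Hence, almost surely,
$$|G|\le C\sum_{i\le\nu}|g[A_i]|,\qquad A_i=\sum_{|S|=i}\ \prod_{j\in S}R_j .$$
Each $R_j$ has zero vacuum expectation, so different sets $S$ contribute different monomials. Thus $\|A_i\|_c^2=O(t^i)$, and Lemma 2 gives $\mathbb E|G|^2=O(t^\nu)$.

For a general entry $\chi_{\alpha\beta}$, let $Q$ consist of the at most $2d$ pairs on which $\alpha$ or $\beta$ is nonzero. Multiply the bounded function $g[\,|\beta)(\alpha|_Q]$ by Eq. (4) on the other pairs. The same arguments apply. The $\ell_2$ statement follows from Lemma 3, which leaves $O(1)$ entries to estimate.

(b) If $\nu=0$, take channels that apply a fixed single-qubit Pauli with probability $1/2\pm\epsilon$. Distinguishing them is at least as hard as distinguishing two coins with these biases, which takes $\Omega(\epsilon^{-2})$ samples.

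Let $\nu\ge1$. Choose an unresolved pair $(a,b)$ with $a\le b$ and $a+b=2w$. Say that a map has *bidegree* $(a,b)$ if its process matrix is supported on $|\alpha|\le a$, $|\beta|\le b$.

*Step 1: a perturbation invisible on forbidden outcomes.* By linear duality there is a matrix $X$, supported on $1\le|\alpha|\le a$ and $1\le|\beta|\le b$, such that
$$\operatorname{Tr}[XF_o]=0\ \text{ for all forbidden }o,\qquad\operatorname{Tr}[X\Pi]=\operatorname{Tr}X=1 .$$
Let $K=\sum X_{\alpha\beta}\sigma_\beta\sigma_\alpha$, and let $K'$ be its part of Pauli weight above $b$. Define
$$\mathcal L(\rho)=\sum X_{\alpha\beta}\sigma_\alpha\rho\,\sigma_\beta-\rho(K-K'),\qquad \mathcal J(\rho)=K'\rho,\qquad\mathcal J'(\rho)=\rho K' .$$
The map $\mathcal L$ has bidegree $(a,b)$, and its $00$ entry is $-1$. The maps $\mathcal J$ and $\mathcal J'$ have bidegrees $(2,0)$ and $(0,2)$. For all three, the trace of the output is $\operatorname{Tr}[K'\rho]$.

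For each of these maps $\mathcal M$, consider the function $\langle r|\mathcal M(V|s\rangle\langle s|V^\dagger)|r\rangle$. It vanishes on forbidden outcomes. Its sum over all outcomes is proportional to $\operatorname{Tr}K'=0$. It is therefore the ideal distribution times a bounded function of mean zero. The same holds for $\mathcal M^\sharp$, the map with the adjoint process matrix.

*Step 2: trace preservation within the degree bound.* On $\nu$ pairs, define
$$\mathcal Y=\begin{cases}\mathcal L^{\otimes\nu},&w=2,\\[2pt] \mathcal L^{\otimes\lceil\nu/2\rceil}\otimes(\mathcal L^\sharp)^{\otimes\lfloor\nu/2\rfloor},&w=3/2,\\[2pt] (\mathcal L\otimes\mathcal L-\mathcal J\otimes\mathcal J')\otimes\mathcal L^{\otimes(d-2)},&w=1.\end{cases}$$
In each case $\mathcal Y$ has bidegree $(d,d)$. In the middle case this uses $\lceil3\nu/2\rceil\le d$. The $00$ entry of $\mathcal Y$ is $(-1)^\nu$.

Every output of $\mathcal Y$ is traceless. In the first two cases $b=2$, so $K'=0$. In the third, the traces of the two terms cancel.

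*Step 3: two channels.* Let $\mathcal B$ be the uniform mixture of the $D_0$ Paulis of weight at most $d$ on these $\nu$ pairs. For small $\epsilon$, the maps
$$\mathcal B\pm\tfrac\epsilon2(\mathcal Y+\mathcal Y^\sharp)$$
preserve the trace, and their process matrices are at least $I/(2D_0)$ on those strings. They are therefore degree-$d$ channels. Let $\mathcal E_\pm$ apply them to a uniformly random ordered choice of $\nu$ of the $t$ pairs carrying $V$. The two fidelities differ by $2\epsilon$.

Let $p$ be the noiseless outcome distribution. Then $p_+\ge p/(2D_0)$. By Step 1, $p_+-p_-=2\epsilon\,p\operatorname{Re}\bar h$, where $\bar h$ is a sum of at most two averages of the form in Lemma 4, with $m=t$ and $k=\nu$. Equation (6) thus holds with $\kappa=O(\epsilon^2t^{-\nu})$. ∎

### 3. Reconstruction in diamond distance

The next proof adapts two methods from state tomography: a covering argument [14] and a lower bound from perturbations of the maximally mixed state [15,16].

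**Theorem 3.** *Let $U$ have spread $\ell$, and let $\epsilon$ be below a small absolute constant. Then $O(n^{3d}/\epsilon^2)$ random Pauli experiments learn $\mathcal E$ in diamond distance with precision $\epsilon$. For large $n$, $\Omega(n^{3d}/\epsilon^2)$ experiments are necessary for every protocol that uses the device once per experiment, even with ancillas, arbitrary inputs and measurements, and classical adaptivity.*

*Proof.* *Upper bound.* Suppose that a map has Hermitian process matrix $\Delta$ of size $D$. Its output on a pure input $\phi$, possibly entangled with an ancilla, is $B\Delta B^\dagger$, where $B$ has the unit columns $\sigma_\alpha\phi$. Its diamond norm is therefore at most $D\|\Delta\|_\infty$. It suffices to estimate $\chi$ to operator-norm error below $\epsilon/D$.

Let $\hat\chi_{\alpha\beta}$ be the empirical mean of $g[A_{\alpha\beta}]$, where
$$A_{\alpha\beta}=\sum_{|\omega|\le d-\max(|\alpha|,|\beta|)}(-1)^{|\omega|}E_{\beta+\omega,\,\alpha+\omega}$$
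and $\omega$ avoids the supports of $\alpha$ and $\beta$. Without the weight restriction, this sum equals $|\beta)(\alpha|$. The omitted terms have zero expectation. Thus $\hat\chi$ is unbiased, and it is Hermitian.

Consider the block $|\alpha|=i$, $|\beta|=i'$, and put $j=\max(i,i')$. For unit vectors $a,b$, let $A=\sum\bar a_\alpha b_\beta A_{\alpha\beta}$. Each monomial arises from at most $2^d$ triples $(\alpha,\beta,\omega)$, so $\|A\|_c^2=O(n^{d-j})$. By Lemma 2, this also bounds the variance of $g[A]$. Moreover,
$$|g[A]|=O\big(\|a\|_1\|b\|_1\,n^{d-j}\big)=O(n^d).$$

Take $M=Ln^{3d}/\epsilon^2$. By Bernstein's inequality, the empirical mean of $g[A]$ deviates by more than $\epsilon/(4(d+1)D)$ with probability at most $4e^{-cLn^j}$. The operator norm of the error block is at most twice the largest deviation over $1/4$-nets of $a$ and $b$. These nets have $e^{O(n^j)}$ points. For a large constant $L$, a union bound over nets and blocks gives $\|\hat\chi-\chi\|_\infty\le\epsilon/(2D)$ with probability at least $2/3$.

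*Lower bound.* Restrict to the $m=\binom nd$ strings of weight $d$ in $\{0,z\}^n$. Let $A$ be an antisymmetric $m\times m$ matrix with $P=\binom m2$ independent uniform signs above the diagonal. Call $A$ *good* if $\|A\|_\infty\le C_0\sqrt m$. For a suitable absolute constant $C_0$, this has probability $1-o(1)$ [17].

Set $\gamma=40C_0^2\epsilon\le1/2$ and $\lambda=\gamma/(C_0\sqrt m)$, and define
$$\chi_A=(I+i\lambda A)/m .$$
The chosen Paulis commute, so antisymmetry makes the corresponding map trace preserving. For good $A$ we have $\chi_A\ge I/(2m)$, so the map is a channel.

Any experiment has outcome probabilities $p_A(o)=\operatorname{Tr}[\chi_AQ_o]$ with $Q_o\ge0$. Taking $A=0$ shows that $\sum_o\operatorname{Tr}Q_o=m$. Let $A^e$ be $A$ with the sign at $e=\{\alpha,\beta\}$ flipped. This changes $p_A(o)$ by at most $4\lambda|(Q_o)_{\alpha\beta}|/m$. Since $\|Q_o\|_2\le\operatorname{Tr}Q_o$, every good $A$ satisfies
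$$\sum_{e:\,A^e\text{ good}}\ \sum_o\frac{(p_A(o)-p_{A^e}(o))^2}{p_{A^e}(o)}\le\sum_o\frac{16\lambda^2}{m^2}\cdot\frac{(\operatorname{Tr}Q_o)^2}2\cdot\frac{2m}{\operatorname{Tr}Q_o}=16\lambda^2 .$$
By the chain rule, the corresponding relative entropies of the full record sum to at most $16M\lambda^2$. Apply Pinsker's inequality to each good pair $A,A^e$, and average over $A$ and $e$. For any estimator of the signs, some good $A$ then has an expected fraction of wrong signs at least
$$\tfrac12\Big(1-o(1)-\sqrt{8M\lambda^2/P}\Big).\tag{7}$$

Now round the output of a learner to the good matrix $\hat A$ whose channel is nearest in diamond distance. On success, $\|\chi_A-\chi_{\hat A}\|_1\le2\epsilon$, and in all cases $\|\chi_A-\chi_{\hat A}\|_\infty\le2\gamma/m$. If the learner succeeds and $h$ signs are wrong, then
$$8\lambda^2h/m^2=\|\chi_A-\chi_{\hat A}\|_2^2\le4\epsilon\gamma/m ,$$
so $h\le m^2/80\le P/20$. The expected fraction of wrong signs is thus at most $1/3+1/20<0.39$. Comparing with Eq. (7) gives $M=\Omega(P/\lambda^2)=\Omega(n^{3d}/\epsilon^2)$. ∎

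## References

1. M. Crupi, J. I. Cirac, F. Baccari, *Efficient characterization of coherent and correlated low-degree noise in layers of gates*, arXiv:2507.02030.
2. S. Arunachalam, A. Dutt, F. Escudero Gutiérrez, C. Palazuelos, *Learning low-degree quantum objects*, arXiv:2405.10933.
3. L. Leone, S. F. E. Oliviero, A. Hamma, *Nonstabilizerness determining the hardness of direct fidelity estimation*, arXiv:2204.02995.
4. A. Bílek et al., *Fidelity estimation of T-gate networks with stabilizer operations*, arXiv:2612.18989.
5. H. Zhu, H. Zhang, *Efficient verification of quantum gates with local operations*, Phys. Rev. A 101, 042316 (2020).
6. S. T. Flammia, R. O'Donnell, *Pauli error estimation via Population Recovery*, arXiv:2105.02885.
7. R. O'Donnell, S. Sharma, *SPAM tolerance for Pauli error estimation*, arXiv:2510.00230.
8. A. De, R. O'Donnell, R. Servedio, *Sharp bounds for population recovery*, arXiv:1703.01474.
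9. Y. Polyanskiy, A. T. Suresh, Y. Wu, *Sample complexity of population recovery*, arXiv:1702.05574.
10. H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).
11. N. Linial, N. Nisan, *Approximate inclusion-exclusion*, Combinatorica 10, 349 (1990).
12. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, *Bounds for small-error and zero-error quantum algorithms*, FOCS 1999.
13. J. Glimm, A. Jaffe, *Quantum Field Theory and Statistical Mechanics: Expositions* (Birkhäuser, 1985).
14. M. Guţă, J. Kahn, R. Kueng, J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A 53, 204001 (2020).
15. S. Chen, B. Huang, J. Li, A. Liu, M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS 2023.
16. J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu, *Pauli measurements are not optimal for single-copy tomography*, STOC 2025.
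17. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 4.4.
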